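# From osculating quadrics to sharp rates in manifold learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A general $d$-dimensional $C^k$ submanifold can be estimated from $n$ random points only with Hausdorff error of order $(\log n/n)^{k/d}$. This paper shows that $d$ leaves the exponent when the manifold has second-order contact, at every point, with a product of planar quadrics. The minimax rate is exactly $(\log n/n)^{k}$ if the product is orthogonal with no straight factor. It is exactly $(\log n/n)^{k/2}$ for affine images of products with a fixed number $q\ge2$ of curved factors. For intrinsically flat manifolds that bend in every direction, three consecutive ambient dimensions give three regimes: the exponent is $k$ in $S^{2d-1}$, $k/2$ in $\mathbb R^{2d}$, and $k/d$ in $\mathbb R^{2d+1}$. The results assume $k\ge4$, uniformly nondegenerate curvature, and a Lipschitz sampling density bounded below. Error is measured away from any boundary. Constants depend on the dimensions, and no bound on running time is claimed.

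---

Manifold learning seeks a $d$-dimensional manifold $M\subset\mathbb R^D$, and coordinates on it, from $n$ sample points. For $C^2$ manifolds the optimal Hausdorff error is $(\log n/n)^{2/d}$ [9, 10]. Aamari and Levrard [2] obtained $(\log n/n)^{k/d}$ for $C^k$ manifolds and proved it optimal up to the logarithm. Geodesic distances can be estimated at the same rate [1, 3]. These methods need about $\varepsilon^{-d/k}$ points to reach accuracy $\varepsilon$.

Brand [4] singled out a family of curved manifolds that escapes this cost. A product of planar quadrics (PPQ), together with its isometric coordinates, can be recovered from $O(d^2)$ points. He also proposed PPQs as a second-order model for other manifolds. This raises the question of how much of the saving survives when the model holds only to second order at each point. There are two obstacles.

1. The resulting class is infinite-dimensional, and its members need not be products on any open set. Fitting each small neighborhood from its own samples again costs $\varepsilon^{-d/k}$ points.

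2. Cartan showed that analytic manifolds of this kind depend on functions of one or two variables [5, 6]; see also [16]. But those functions are data on special curves and surfaces. A random sample misses these sets, and their position depends on the unknown manifold.

This paper overcomes both obstacles, with two results.

1. **A mean-value formula.** The displacement between two nearby manifolds of the class can be read, at any point, from signed averages over sets of codimension at most $s$, where $s$ is 1 or 2. These sets are determined by either manifold alone (Section 2).

2. **Exact rates.** Under the assumptions listed in the abstract and made precise in Section 1, the minimax Hausdorff error is of order $(\log n/n)^{k/s}$, with $s$ as follows (Sections 3 and 4).

| Manifolds of dimension $d\ge 2$ | Ambient space | $s$ |
|---|---|---|
| osculating an orthogonal PPQ with no straight factor | $\mathbb R^D$, $D\ge2d$ | $1$ |
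| osculating an affine PPQ with $q\ge2$ curved factors | $\mathbb R^D$, $D\ge d+q$ | $2$ |
| flat | $S^{2d-1}$ | $1$ |
| flat, with curvature of maximal rank | $\mathbb R^D$, $d+2\le D\le2d$ | $2$ |
| flat, with curvature of maximal rank | $\mathbb R^D$, $D\ge2d+1$ | $d$ |

The upper bounds also hold for the distortion of arc length. For example, a flat $C^4$ manifold of dimension 20 in $S^{39}$ is recovered at rate $(\log n/n)^4$, where the general theory gives $(\log n/n)^{1/5}$.

Several ingredients are borrowed. The coordinates of Section 2.1 are classical [5, 6, 13], and we rederive them to control their regularity. Averaging out variables comes from additive and interaction models [12, 15], where the coordinates are known and the decomposition is exact. Estimating successive residuals from fresh batches is a multilevel Monte Carlo device [11]. The logarithm in the lower bounds comes from an empty-cell argument, as in [10].

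## 1 Preliminaries

Fix integers $d\ge2$, $D>d$ and $k\ge4$, a number $L\ge1$, and a compact window $K\subset\mathbb R^D$. These are known to the estimator. Constants $C$, $c$ and $O(\cdot)$ depend only on them. Let $K_a$ be the closed $a$-neighborhood of $K$.

A compact set $M$ is *regular* if, for each $p\in M\cap K_1$, it coincides in $B(p,1/L)$ with a graph $\{p+x+u(x):x\in T\}$. Here $T$ is a $d$-dimensional subspace, and $u:T\to T^\perp$ satisfies $u(0)=0$, $\nabla u(0)=0$ and $\|u\|_{C^k}\le L$. Thus $M$ may have a boundary outside $K_1$.

Points are drawn from an unknown law on $M$. On $M\cap K_1$ this law has an $L$-Lipschitz density with values in $[1/L,L]$. Each point is observed after a displacement of length at most a known $\sigma\ge0$. The $n$ pairs (point, displacement) are i.i.d., and the displacements need not be centered.

Let $\Delta_a(M,M')$ be the least $\varepsilon$ such that every point of either set that lies in $K_a$ is within $\varepsilon$ of the other set. The loss is $\Delta_0$. For subsets of $K$ it is the Hausdorff distance.

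We consider second fundamental forms of the shape

$$\mathrm{II}=\sum_{i=1}^q\theta_i^2\,\eta_i, \tag{1}$$

with independent unit covectors $\theta_i$ and independent normal vectors $\eta_i$. Equation (1) says that $M$ osculates an affine image of a product of $q$ parabolas and $d-q$ lines. If $q=d$ and both families are orthogonal, then $M$ osculates an orthogonal product of circles.

Each class below consists of the regular sets that satisfy the stated condition throughout $M\cap K_1$.

- $\mathcal A_q$, for $2\le q\le\min(d,D-d)$: equation (1) holds, and each of the families $(\theta_i)$ and $(\eta_i)$ has least singular value at least $1/L$. Put $s=2$.
- $\mathcal O$: the condition for $\mathcal A_d$ holds, with both families orthogonal. Put $s=1$.
- $\mathcal F$, for $D\ge d+2$: $M$ is flat, and the $q$th largest singular value of $X\mapsto \mathrm{II}(X,\cdot)$ is at least $1/L$, where $q=\min(d,D-d)$. Put $s=2$ if $D\le2d$, and $s=d$ otherwise.
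- $\mathcal S$, for $D=2d$: $M$ is flat and lies in a sphere of radius at most $L$. Put $s=1$.

**Proposition 1.** *(Flat manifolds osculate PPQs) After enlarging $L$ on the right-hand side, $\mathcal F\subset\mathcal A_{D-d}$ for $D\le2d$, and $\mathcal S\subset\mathcal O$.*

*Proof.* We use two classical facts. On a flat submanifold, $X\mapsto\mathrm{II}(X,\cdot)$ has rank at most $D-d$ [7]. If $q$ quadratic forms on $\mathbb R^q$ satisfy the flat Gauss equation and have no common kernel, then an orthogonal recombination turns them into squares of linear forms (Cartan; see [13]).

For $M\in\mathcal F$ with $D\le 2d$, the rank is therefore exactly $q=D-d$. Dividing by the kernel gives (1) with orthogonal $\eta_i$, so

$$|\mathrm{II}(X,\cdot)|^2=\sum_i\theta_i(X)^2|\eta_i|^2 .$$

This is at least $|X|^2/L^2$ when $X$ is orthogonal to the kernel. Since $|\eta_i|\le C$, the family $(\theta_i)$ is well conditioned. Choosing such an $X\neq0$ with $\theta_j(X)=0$ for all $j\ne i$ gives $|\eta_i|\ge1/L$.

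In a sphere with center $o$, we have $\langle X,Y\rangle=\langle\mathrm{II}(X,Y),o-p\rangle$. Hence $\mathcal S\subset\mathcal F$. The same identity makes the metric a combination of the $\theta_i^2$, so the $\theta_i$ are orthogonal. □

## 2 Local comparison via mean values

Let $r_0$ be a small constant, on which the implied constants of this section do not depend. Let $M_0$ and $M$ belong to the same class, and suppose that

$$\tfrac14\le a\le\tfrac12,\qquad r\le r_0,\qquad \Delta_a(M_0,M)\le\varepsilon\le r^k,\qquad p\in M_0\cap K_{a-2r}.$$

Choose $p'\in M$ within $\varepsilon$ of $p$. The points of $M_0\cap B(p,2r)$ lie within $\varepsilon+O(r^2)$ of $p'+T_{p'}M$. So the tangent spaces at $p$ and $p'$ make an angle $O(r)$.

By the inverse function theorem, in a ball of constant radius about $p$ both manifolds are graphs over $T_pM_0=\mathbb R^d$. Call the graph maps $u_0$ and $u$. They have slope at most 1 and bounded $C^k$ norm.

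Put $z=u-u_0$ and $\rho=\varepsilon^{1/k}\le r$. On $|x|\le r$ we have $|z|\le2\varepsilon$. The interpolation inequality $\|\nabla^jz\|_\infty\le C(\rho^{-j}\|z\|_\infty+\rho^{k-j}\|\nabla^kz\|_\infty)$ then gives

$$|\nabla z|=O(\varepsilon/\rho),\qquad |\nabla z|^2+|\nabla^2z|^2=O(\varepsilon^{2-4/k})=O(\varepsilon). \tag{2}$$

The last step uses $k\ge4$.

**Theorem 1.** *(Mean value) There is a signed measure $\mu$ on $\{|x|\le r/2\}$, which depends on $M_0$, $p$ and $r$ but not on $M$, such that*

$$\mu(\mathbb R^d)=1,\qquad|\mu|(\mathbb R^d)\le C,\qquad|\mu|(B(x,h))\le C(h/r)^{d-s}\ \text{ for all }x,h,$$

*and*

$$\Big|z(0)-\int z\,d\mu\Big|\le Cr\varepsilon .$$

The factor $r$ is what will make the estimation error contract. For $s=d$ the point mass at 0 works. By Proposition 1, it remains to treat $\mathcal A_q$ and $\mathcal O$.

### 2.1 Conjugate coordinates

Call a vector-valued quadratic form on $\mathbb R^d$ *split* if it is a sum of $d$ terms $\theta^2\eta$.

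The second fundamental form of a graph is the normal part of its Hessian. Taking normal parts is an isomorphism from the vertical space to the normal space. So the Hessians of $u_0$ and $u$ are everywhere sums of $q$ terms $\theta^2\eta$.

If $q<d$, append the $d-q$ components $\ell(x)^2/2$ to both $u_0$ and $u$. Here $\ell$ runs over an orthonormal basis of the covectors orthogonal to the $\theta_i$ of $M_0$ at $p$. This only appends zeros to $z$.

In every case, $H=\nabla^2u_0$ and $\tilde H=\nabla^2u$ are now split. Moreover $H(0)=\sum_{i=1}^d\theta_i^2\eta_i$, with both families well conditioned.

**Lemma 1.** *(Frames) On a ball of constant radius about $H(0)$ there are smooth maps $E_1,\dots,E_d$ into $\mathbb R^d$, with bounded derivatives, whose values form a well-conditioned basis. Every split $H'$ in this ball satisfies $H'(E_i(H'),E_j(H'))=0$ for $i\ne j$.*

*Proof.* Choose bounded covectors with $\xi_1(\eta_i)=1$ and $\xi_2(\eta_i)=i$. The form $\xi_1H(0)$ is uniformly positive definite, and $(\xi_1H(0))^{-1}\xi_2H(0)$ has eigenvalues $1,\dots,d$. For $H'$ near $H(0)$, the matrix $(\xi_1H')^{-1}\xi_2H'$ therefore has simple real eigenvalues and smooth unit eigenvectors $E_i(H')$.

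If $H'$ is split, its $d$ covectors are independent, because $\xi_1H'$ is definite. Their dual basis diagonalizes both $\xi_1H'$ and $\xi_2H'$. It thus agrees with $(E_i(H'))$ up to order and scale. □

Put $e_i=E_i(H)$ and $\tilde e_i=E_i(\tilde H)$. From now on $(\theta_i)$ is the coframe dual to $(e_i)$, and $\eta_i=H(e_i,e_i)$. These fields are bounded in $C^2$, and $H(Y,e_i)=\theta_i(Y)\eta_i$.

**Lemma 2.** *(Conjugate coordinates) On a ball of constant radius there are coordinates $t$, with $t(0)=0$, such that $t(x)$ and $x(t)$ are bounded in $C^2$. Writing $\partial_i=\partial/\partial t_i$,*

$$\partial_ix=\lambda_ie_i,\qquad \partial_i\partial_jx=\Gamma_{ij}\,\partial_ix+\Gamma_{ji}\,\partial_jx\quad(i\ne j), \tag{3}$$

*where the $\Gamma_{ij}$ are bounded in $C^1$. In class $\mathcal O$ the coordinates can be chosen bounded in $C^3$, and such that $F=(x,u_0(x))$ satisfies*

$$|\mathrm{II}(\partial_i,\partial_i)|=|\partial_iF|. \tag{4}$$

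*Proof.* For distinct $i,j,m$, differentiate $H(e_j,e_m)=0$ along $e_i$:

$$\nabla^3u_0(e_i,e_j,e_m)+\theta_m(\nabla_{e_i}e_j)\,\eta_m+\theta_j(\nabla_{e_i}e_m)\,\eta_j=0 .$$

The first term is symmetric in $i,j,m$. It therefore lies in the span of every two of $\eta_i,\eta_j,\eta_m$, and so it vanishes. Hence $\theta_m(\nabla_{e_i}e_j)=0$, and $\ker\theta_m$ is integrable. For $d=2$ integrability is automatic.

Start at the point $b_me_m(0)$ and follow the flows of the $e_j$, $j\ne m$, in turn, for times $b_j$. This defines a map of $b\in\mathbb R^d$ that is bounded in $C^2$, with derivative $(e_1(0),\dots,e_d(0))$ at 0. Let $t_m$ be the $m$th component of its inverse. By Frobenius' theorem $dt_m$ is a multiple of $\theta_m$, and the two agree at 0.

This gives the coordinates, with $\lambda_i^{\pm1}$ bounded in $C^1$. For $m\ne i$,

$$\theta_m(\partial_j\partial_ix)=\lambda_i\lambda_j\,\theta_m(\nabla_{e_j}e_i).$$

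For $i\neq j$, the right side vanishes if $m\ne j$ and is bounded in $C^1$ if $m=j$. Exchanging $i$ and $j$ completes the proof of (3).

In class $\mathcal O$, the vectors $\partial_iF$ are orthogonal, and so are the vectors $\mathrm{II}_{ii}=\mathrm{II}(\partial_i,\partial_i)$. Since $H(e_i,e_j)=0$, the second equation of (3) also holds with $F$ in place of $x$. Thus $\Gamma_{ij}=\partial_j\log|\partial_iF|$.

The Codazzi equation $(\nabla_j\mathrm{II})(\partial_i,\partial_i)=(\nabla_i\mathrm{II})(\partial_j,\partial_i)$ reads

$$\nabla_j^\perp\mathrm{II}_{ii}=\Gamma_{ij}\,\mathrm{II}_{ii}+(\text{a multiple of }\mathrm{II}_{jj}).$$

So $\partial_j\log|\mathrm{II}_{ii}|=\Gamma_{ij}$ as well, and $|\mathrm{II}_{ii}|/|\partial_iF|$ depends only on $t_i$. Replace $t_i$ by the primitive of this function that vanishes at 0. This gives (4) and preserves the form of (3).

The differential of the new coordinate is $\pm\big(|\mathrm{II}(e_i,e_i)|/|dF(e_i)|\big)\theta_i$. This is bounded in $C^2$ as a function of $x$, so the new coordinates are bounded in $C^3$. □

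### 2.2 Linearization

Complete $\eta_1,\dots,\eta_d$ to a well-conditioned basis of the vertical space by adding constant vectors. Let $(N_\alpha)$ be the dual basis.

In class $\mathcal O$ we also use the induced inner products on horizontal and vertical vectors,

$$g=I+\nabla u_0^\top\nabla u_0,\qquad G=(I+\nabla u_0\nabla u_0^\top)^{-1},$$

and we replace $N_i$ by $G(\eta_i,\cdot)$ for $i\le d$.

In both cases the matrix $N=(N_\alpha)$ is bounded in $C^2$ and has bounded inverse. Also $N_\alpha(\eta_i)=0$ unless $\alpha=i$. Put $v_\alpha=N_\alpha z$, regarded as a function of $t$.

For $J\subset\{1,\dots,d\}$, call a function *$J$-weak* if it equals $W_0+\sum_{l\in J}\partial_lW_l$, where all the $W$'s are continuous and $O(\varepsilon)$. When $J$ contains all indices, call it *weak*. If $b$ is bounded in $C^1$, then $b\,\partial_lz=\partial_l(bz)-(\partial_lb)z$ is $\{l\}$-weak.

**Lemma 3.** *(Linearization) Let $i\ne j$. If $\alpha\notin\{i,j\}$, then $\partial_i\partial_jv_\alpha$ is $\{i,j\}$-weak. In class $\mathcal O$, the following functions are also weak:*

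$$R_1=\partial_i\partial_j(v_i+v_j),\qquad R_2=\partial_j^2v_i+\partial_i^2v_j .$$

*Proof.* By Lemma 1, $\delta_i=\tilde e_i-e_i$ is $O(|\nabla^2z|)$. Expand $\tilde H(\tilde e_i,\tilde e_j)=0$ and use (2):

$$\nabla^2z(e_i,e_j)=-\theta_i(\delta_j)\,\eta_i-\theta_j(\delta_i)\,\eta_j+O(\varepsilon). \tag{5}$$

For $\alpha\notin\{i,j\}$, equations (3) and (5) give

$$N_\alpha\big(\partial_i\partial_jz-\Gamma_{ij}\partial_iz-\Gamma_{ji}\partial_jz\big)=O(\varepsilon).$$

The first-order terms are $\{i,j\}$-weak. So is $\partial_i\partial_j(N_\alpha z)-N_\alpha\partial_i\partial_jz$. This proves the first claim.

In class $\mathcal O$ the $\lambda_i$ are bounded in $C^2$. We multiply $e_i$ and $\tilde e_i$ by $\lambda_i$ before forming $\theta_i$, $\eta_i$, $N_i$ and $v_i$; this is the normalization meant in $R_1$ and $R_2$. Then $e_i=\partial_ix$, and (4) becomes $G(\eta_i,\eta_i)=g(e_i,e_i)$. The $e_i$ are $g$-orthogonal, so (5) gives

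$$(N_i+N_j)\nabla^2z(e_i,e_j)=-g(e_i,\delta_j)-g(\delta_i,e_j)+O(\varepsilon).$$

Let $\tilde g$ and $\tilde G$ be the inner products for $u$. Expanding $\tilde g(\tilde e_i,\tilde e_j)=0$ turns the last equation into

$$(N_i+N_j)\nabla^2z(e_i,e_j)=(\tilde g-g)(e_i,e_j)+O(\varepsilon). \tag{6}$$

Next, the vectors

$$\tilde H(\tilde e_i,\tilde e_i)=(1+2\theta_i(\delta_i))\,\eta_i+\nabla^2z(e_i,e_i)+O(\varepsilon)$$

are $\tilde G$-orthogonal. Therefore

$$N_i\nabla^2z(e_j,e_j)+N_j\nabla^2z(e_i,e_i)=-(\tilde G-G)(\eta_i,\eta_j)+O(\varepsilon). \tag{7}$$

By (2), the right sides of (6) and (7) are linear in $\nabla z$ up to $O(\varepsilon)$, with coefficients bounded in $C^1$. They are thus weak. Since $x(t)$ is bounded in $C^3$, the left sides differ from $R_1$ and $R_2$ by weak terms. □

### 2.3 Averaging

*Proof of Theorem 1.* Fix a smooth probability density $\phi$ supported in $[-1,1]$. Let $\tau=cr$, with $c$ small enough that all points used below satisfy $|x|\le r/2$. For a direction $w$ in $t$-space, define

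$$P_wf(t)=\int f(t+\tau bw)\,\phi(b)\,db,\qquad Q_w=I-P_w,$$

$$B_wf(t)=-\int\phi(b)\int_0^bf(t+\tau b'w)\,db'\,db .$$

These convolutions commute, and $Q_w=\tau\partial_wB_w$. The operators $P_w$, $Q_w$, $B_w$ and $\tau\partial_wP_w$ are bounded in the supremum norm. A subscript $i$ denotes the $i$th coordinate direction, and a set of subscripts denotes a product. Then

$$I=\prod_{i=1}^d(P_i+Q_i)=\sum_{S\subset\{1,\dots,d\}}Q_SP_{S^c}. \tag{8}$$

For $\alpha\notin\{i,j\}$, Lemma 3 gives

$$Q_iQ_jv_\alpha=\tau^2B_iB_j(W_0+\partial_iW_i+\partial_jW_j)=O(r\varepsilon). \tag{9}$$

If $|S|\ge3$, then for every $\alpha$ the set $S$ contains two indices different from $\alpha$. So these terms of (8), applied to $v$, are $O(r\varepsilon)$, and we discard them. Every remaining term averages in at least $d-2$ independent directions. This is what is needed for $\mathcal A_q$.

In class $\mathcal O$ we also reduce the terms with $S=\{i,j\}$. Let the subscripts $\pm$ denote the directions with $\partial_\pm=\partial_j\pm\partial_i$. We claim that

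$$Q_iQ_jQ_+Q_-P_{S^c}\,v=O(r\varepsilon). \tag{10}$$

For components $\alpha\notin S$ this follows from (9). For $v_i$ we have, as distributions,

$$\partial_i\partial_j\partial_+\partial_-v_i=\partial_i\partial_jR_2-\partial_i^2R_1 .$$

So the $i$th component of the left side of (10) is

$$\tau^4B_iB_jB_+B_-P_{S^c}\big(\partial_i\partial_jR_2-\partial_i^2R_1\big). \tag{11}$$

The linear forms $\partial_i,\partial_j,\partial_+,\partial_-$ are pairwise independent. By Lagrange interpolation, for $m\le3$ the products of $m$ distinct ones span all binary forms of degree $m$. Hence any derivative of order $m\le3$ in the $(i,j)$-plane, composed with $B_iB_jB_+B_-$, has operator norm $O(\tau^{-m})$. A derivative $\partial_l$ with $l\notin S$, composed with $P_{S^c}$, has norm $O(\tau^{-1})$.

Since $R_1$ and $R_2$ are weak, (11) contains at most three derivatives of functions of size $O(\varepsilon)$. At most one of these derivatives lies outside the plane. Thus (11) is $O(\tau\varepsilon)$. The component $v_j$ is symmetric, and (10) follows.

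We may therefore replace $Q_SP_{S^c}$ by

$$Q_SP_{S^c}(I-Q_+Q_-)=Q_SP_{S^c}(P_++P_--P_+P_-).$$

Now every retained term averages in at least $d-1$ independent directions.

In both cases, evaluating the retained terms at $t=0$ defines a signed measure $\mu$ with $v(0)=\int v\,d\mu+O(r\varepsilon)$. Its mass is 1, because each $Q_w$ annihilates constants.

Expanding $Q_w=I-P_w$ writes $\mu$ as a signed sum of boundedly many probability measures. Each is the law of a sum of independent steps $\tau b_ww$, with $b_w\sim\phi$. The directions come from a fixed finite list, and at least $d-s$ of them are independent. Conditioning on the other steps shows that a ball of radius $h$ has mass $O((h/\tau)^{d-s})$.

Finally, $v=N(0)z+O(r\varepsilon)$, so the mean-value formula also holds for $z$. Push $\mu$ forward by the bi-Lipschitz map $x(t)$. The construction of $\mu$ used only $M_0$, $p$ and $r$. □

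## 3 Global estimation via refinement

We now regard $M_0$ as a known estimate of the unknown $M$. Thickening $\mu$ slightly gives an average that can be computed from samples.

**Lemma 4.** *(One point) In the setting of Section 2, let $\sigma\le r_0\varepsilon$, with $r_0$ small enough. From $M_0$ and $m$ observations one can form $\hat z$ such that*

$$\Pr\big(|\hat z-z(0)|>\varepsilon/100\big)\le C\exp\big(-c\,m\,r^{d+2}\varepsilon^{s/k}\big).$$

*Proof.* Put $h=r\rho$. Let $\kappa$ be the convolution of $\mu$ with a standard mollifier supported in $B(0,h)$. By (2), $z$ changes by $O(r\varepsilon)$ over distance $h$. Hence

$$\int\kappa=1,\qquad\int\kappa z=z(0)+O(r\varepsilon).$$

Let $\bar\kappa(x)=h^{-d}|\mu|(B(x,2h))$. Theorem 1 gives

$$|\kappa|\le C\bar\kappa,\qquad\int\bar\kappa\le C,\qquad\bar\kappa\le Cr^{-d}\rho^{-s}.$$

Also $|\kappa(x')-\kappa(x)|\le C\bar\kappa(x)\,|x'-x|/h$ whenever $|x'-x|\le h$.

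Write the observations as $p+(x_l,y_l)$, and keep those with $|x_l|\le r$ and $|y_l|\le2r$. Set

$$\hat z=\frac{m^{-1}\sum_l\kappa(x_l)\,\big(y_l-u_0(x_l)\big)}{m^{-1}\sum_l\kappa(x_l)},$$

with $\hat z=0$ if the denominator vanishes.

First consider the undisplaced points. They satisfy $y_l-u_0(x_l)=z(x_l)$. Their density in $x$ is $f(0)+O(r)$, where $c\le f(0)\le C$. So the numerator has mean $f(0)z(0)+O(r\varepsilon)$, and the denominator has mean $f(0)+O(r)$.

The summands of the denominator have size and second moment $O(r^{-d}\rho^{-s})$. The same holds for those of the numerator divided by $\varepsilon$, and for $\bar\kappa(x_l)$. By Bernstein's inequality, these three averages are within $r$ of their means, except with the stated probability.

Now restore the displacements. The support of $\kappa$ lies in $|x|\le r/2+h$, and $\sigma\ll r$. So no point of nonzero weight crosses the cutoffs. Since $\sigma/h\le\rho^2\le r$, the denominator changes by $O(r)$ and the numerator by $O(r\varepsilon+\sigma)$. Therefore

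$$|\hat z-z(0)|\le C(r\varepsilon+\sigma)\le\varepsilon/100 .\qquad\square$$

**Theorem 2.** *(Upper bound) For each class of Section 1 there is an estimator $\hat M$, with values in that class, such that the following holds for all $n\ge C$. For every $M$ in the class and every admissible sampling law, with probability at least $1-1/n$,*

$$\Delta_{1/4}(\hat M,M)\le\varepsilon_0:=C_1\Big(\big(\tfrac{\log n}{n}\big)^{k/s}+\sigma\Big).$$

*The constant $C_1$ depends only on $d,D,k,L$ and $K$.*

*Proof.* Call a finite set $Y$ a *$(\delta,a)$-sketch* of $M$ if every point of $Y$ is within $\delta$ of $M$, and every point of $M\cap K_a$ is within $\delta$ of $Y$. Two sets with a common $(\delta,a)$-sketch satisfy $\Delta_a\le2\delta$.

To *fit* a sketch, choose any member of the class that has it as a sketch. If there is none, choose a default member. We first round sketches to a fine lattice, so that only countably many choices arise and the estimator is measurable.

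*One refinement.* Suppose that $\Delta_a(M_0,M)\le\varepsilon\le r^k$ and $\sigma\le r_0\varepsilon$. Take an $\varepsilon/100$-net of $M_0\cap K_{a-2r}$ with $O(\varepsilon^{-D})$ points. Apply Lemma 4 at every net point $p$, using one fresh batch of observations for all of them. Let $Y$ be the set of points $p+\hat z$.

Suppose that all these estimates succeed. Each point of $Y$ is then within $\varepsilon/100$ of the point $p+z(0)\in M$.

Conversely, let $y\in M\cap K_{a-3r}$. Its nearest point $p'$ on $M_0$ is within $\varepsilon/100$ of some net point $p$. The vector $y-p'$ is normal to $M_0$ at $p'$ and has length at most $\varepsilon$. So in the chart at $p$, the horizontal coordinate of $y$ has length at most $\varepsilon/100+O(\varepsilon^2)$. Since $u$ has slope at most 1, $y$ is within $3\varepsilon/100$ of $Y$.

After rounding, $Y$ is an $(\varepsilon/4,\,a-3r)$-sketch of $M$. Fitting it gives a manifold $M_1$ with $\Delta_{a-3r}(M_1,M)\le\varepsilon/2$.

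*Initialization.* Put $\varepsilon_j=2^j\varepsilon_0$, and let $J\ge0$ be the least index with $\varepsilon_J\ge n^{-1/(2d)}$. A ball of radius $n^{-1/(2d)}/20$ centered in $M\cap K_{1/2}$ has probability at least $cn^{-1/2}$.

Take a union bound over a net of such balls. With probability at least $1-1/(2n)$, the first $\lfloor n/2\rfloor$ observations form an $(\varepsilon_J/2,\,1/2)$-sketch, also after rounding. Fitting it gives $\Delta_{1/2}\le\varepsilon_J$.

*Iteration.* For $j=J,\dots,1$, refine from accuracy $\varepsilon_j$ to $\varepsilon_{j-1}$, with radius and batch size

$$r_j=r_0/j^2,\qquad m_j=\big\lceil C_2\,r_j^{-d-2}\varepsilon_j^{-s/k}\log n\big\rceil .$$

If $J\ge1$, then $\varepsilon_J<2n^{-1/(2d)}$ and $J=O(\log n)$. So $\varepsilon_j\le r_j^k$ for large $n$. Taking $C_1\ge1/r_0$ gives $\sigma\le r_0\varepsilon_j$. The window shrinks in total by $\sum_j3r_j\le5r_0\le1/4$.

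The total number of net points is polynomial in $n$. For large $C_2$, all refinements therefore succeed with probability at least $1-1/(2n)$. Finally,

$$\sum_jm_j\le C\,\varepsilon_0^{-s/k}\log n\sum_{j\ge1}j^{2d+4}\,2^{-js/k}\le n/2$$

once $C_1$ is large. □

**Corollary 1.** *(Near isometry) Suppose that $\varepsilon_0\le r_0^k$. On the event of Theorem 2, the nearest-point projection $\pi$ onto $\hat M$ changes the length of every curve in $M\cap K$ by a factor $1+O(\varepsilon_0)$.*

*Proof.* Let $y\in M\cap K$. Use the chart of Section 2 with $M_0=\hat M$, $p=\pi(y)$ and $r=r_0$. A tangent vector to $M$ at $y$ has the form $(X,\nabla z(0)X)$. By (2), its length is $(1+O(\varepsilon_0))|X|$. Its image under $d\pi$ is $(I-A)^{-1}X$, where $A$ is the shape operator of $\hat M$ for the normal vector $y-p$. Since $\|A\|=O(\varepsilon_0)$, the claim follows. □

In the classes $\mathcal O$, $\mathcal S$ and $\mathcal F$, the estimate $\hat M$ is exactly flat. Its local flat coordinates, composed with $\pi$, thus parameterize $M\cap K$ with metric distortion $1+O(\varepsilon_0)$.

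## 4 Examples that force the rates

**Theorem 3.** *(Lower bound) Let $K$ be the ball of radius $2\sqrt d$ about the origin, let $\sigma=0$, and let $L$ be large in terms of $d,D,k$. For each class of Section 1, all large $n$, and every estimator $\hat M$, there are a member $M$ and an admissible law such that*

$$\Pr\Big(\Delta_0(\hat M,M)\ge c\,(\log n/n)^{k/s}\Big)\ge1/3 .$$

*Proof.* We perturb the product $F_0$ of $q$ unit circles and $d-q$ intervals $[-2\sqrt d-3,\,2\sqrt d+3]$. For $\mathcal O$ and $\mathcal S$ we take $q=d$.

Divide the parameter space into $N$ cells of equal volume, where $2n/\log n\le N\le Cn/\log n$, and let $h\asymp N^{-1/s}$. Sections 4.1–4.3 construct flat embeddings $F_\omega$, indexed by $\omega\in\{0,1\}^N$, with three properties.

1. On each cell, $F_\omega$ depends only on the bit of that cell.
2. $\nabla^j(F_\omega-F_0)=O(h^{k-j})$ for $0\le j\le k$.
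3. Changing one bit from 0 to 1 creates a point of norm at most $\frac32\sqrt d$ at distance at least $ch^k$ from the previous image.

By property 2, the images are regular and their curvature is uniformly nondegenerate. The image of the uniform law on parameters is admissible. Flatness and Proposition 1 then place the examples in the required classes.

Choose $\omega$ uniformly, and independently draw $n$ uniform parameters. The expected number of empty cells is $N(1-1/N)^n$, which tends to infinity. The indicators of empty cells are negatively correlated. By Chebyshev's inequality, some cell is empty with probability tending to 1.

Condition on the parameters, and on all bits except that of the first empty cell. By property 1, the data do not depend on this bit. By property 3, no estimate has loss below $ch^k/2$ for both of its values. So the probability of such a loss, averaged over $\omega$, is at least $1/2-o(1)$. Some $\omega$ attains this average.

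It remains to give the three constructions.

### 4.1 Ripples in the sphere: $s=1$

This example serves $\mathcal S$ and $\mathcal O$. Let $\psi$ be a smooth bump supported in $(-1,1)$, with $\psi(0)=1$. Divide the circle into $N$ arcs of length $2h$, with centers $c_l$. Replace the first two circle factors by

$$\sqrt2\,\big(\cos(\tfrac\pi4+b)\,e^{ix},\ \sin(\tfrac\pi4+b)\,e^{iy}\big),\qquad b=h^k\sum_l\omega_l\,\psi\Big(\frac{x-y-c_l}{h}\Big).$$

This is a Hopf torus [14]. Multiplication by unit complex numbers gives it a Killing field of constant length, so it is flat. Its product with the other circles lies in the sphere of radius $\sqrt d$ in $\mathbb R^{2d}$.

The cells are the strips on which $x-y$ lies in one arc. Properties 1 and 2 are immediate.

At the middle of an active strip, the modulus of the first complex coordinate differs from 1 by order $h^k$. On an inactive strip that modulus equals 1. The other strips are at distance at least $ch$. This gives property 3.

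### 4.2 Flat dents in four dimensions: $s=2$

This example serves $\mathcal A_q$, and $\mathcal F$ with $D\le2d$. Replace the first two circle factors by

$$\big((1+z_1)e^{ix},\ (1+z_2)e^{iy}\big).$$

We need a function $z=(z_1,z_2)$ of size $h^k$, supported in a square of side $2h$, that keeps this surface flat.

By the Gauss equation, the curvature times the area element is a smooth function of $(z,\nabla z,\nabla^2z)$. The metric is $(1+z_1)^2dx^2+(1+z_2)^2dy^2+dz_1^2+dz_2^2$. Linearizing shows that this function equals

$$-\Lambda z+\Phi(z,\nabla z,\nabla^2z),\qquad\Lambda z=\partial_y^2z_1+\partial_x^2z_2,$$

where $\Phi$ vanishes to second order at 0.

If $z$ is supported in a square, the Gauss–Bonnet theorem gives $\int\Phi=0$. If $z$ is even in each variable, then so is $\Phi$, because the two reflections are isometries.

Let $V^m$ be the space of functions in $H^m(\mathbb R^2)$ that are supported in $[-1,1]^2$ and even in each variable. We claim that

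$$\Lambda:(V^{k+2})^2\to\Big\{f\in V^k:\int f=0\Big\}$$

is onto.

We use Bogovskiĭ's theorem [8, Proposition 4.1]: a mean-zero $H^m$ function supported in the square is the divergence of an $H^{m+1}$ field supported in the square. Apply it three times, each time subtracting a smooth bump to remove the mean. This gives

$$f=\sum_{|\beta|=3}\partial^\beta f_\beta+f_0,$$

where the $f_\beta\in H^{k+3}$ are supported in the square and $f_0$ is smooth with support in its interior.

Every third-order monomial in two variables is divisible by $\partial_x^2$ or by $\partial_y^2$. So $f=\Lambda Z+f_0$ with $Z\in H^{k+2}$ supported in the square. Averaging over reflections makes $Z$ and $f_0$ even. Also $\int f_0=0$.

Put $f_1(x)=\int f_0\,dy$, and let $\chi$ be an even bump of integral 1 supported in $(-1,1)$. Write

$$f_0=\big(f_0-f_1(x)\chi(y)\big)+f_1(x)\chi(y).$$

An even function with zero integral and support in $(-1,1)$ is the second derivative of an even function supported there. Apply this in $y$ to the first term and in $x$ to the second. The claim follows, and so $\Lambda$ has a bounded right inverse $\Lambda^{-1}$.

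Take an even smooth bump $\Psi$ in the square with $\partial_x^2\Psi(0)=1$. Then $Z_0=(\partial_x^2\Psi,-\partial_y^2\Psi)$ satisfies $\Lambda Z_0=0$. The function $z=h^kZ(\cdot/h)$ gives a flat surface provided that

$$Z=Z_0+\Lambda^{-1}\Phi_h(Z),\qquad\Phi_h(Z)=h^{2-k}\,\Phi\big(h^kZ,\,h^{k-1}\nabla Z,\,h^{k-2}\nabla^2Z\big).$$

As shown above, $\Phi_h$ takes values in the mean-zero part of $V^k$. The space $H^k(\mathbb R^2)$ is an algebra on which smooth functions act smoothly, and $\Phi$ vanishes to second order. So on bounded subsets of $(V^{k+2})^2$, both the norm and the Lipschitz constant of $\Phi_h$ are $O(h^{k-2})$.

For small $h$, the contraction principle gives a solution $Z=Z_0+O(h^{k-2})$ in $H^{k+2}\subset C^k$. In particular $z_1(0)\ge h^k/2$.

Tile the two-torus by $N$ squares of side $2h$. Put a translate of $z$ in each square whose bit is 1, and multiply by the remaining factors of $F_0$. The result is flat and lies in $\mathbb R^{d+q}$. Properties 1 and 2 hold by construction, and property 3 follows as in Section 4.1.

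### 4.3 Caps bent into one more dimension: $s=d$

This example serves $\mathcal F$ with $D\ge2d+1$. Here $F_0(t)=(e^{it_1},\dots,e^{it_d})$. For a center $t^*$, put $\nu=F_0(t^*)/\sqrt d$. The depth below the supporting hyperplane at $F_0(t^*)$ is

$$\delta(t)=\sqrt d-\langle F_0(t),\nu\rangle=d^{-1/2}\sum_i\big(1-\cos(t_i-t_i^*)\big)\asymp|t-t^*|^2 .$$

So the cap $\{\delta<h^2\}$ has diameter $O(h)$.

Define a unit-speed plane curve $(\gamma_1,\gamma_2)$ by

$$\gamma_2(\delta)=h^k\psi(\delta/h^2),\qquad\gamma_1'=\sqrt{1-\gamma_2'^2},\qquad\gamma_1(\delta)=\delta\ \text{ for }\delta\ge h^2 .$$

Let $e$ be a unit vector orthogonal to $\mathbb R^{2d}$, and put

$$F=F_0+\big(\delta-\gamma_1(\delta)\big)\nu+\gamma_2(\delta)\,e .$$

In the induced metric, this replaces $d\delta^2$ by $(\gamma_1'^2+\gamma_2'^2)\,d\delta^2=d\delta^2$. So $F$ is flat, and it agrees with $F_0$ outside the cap.

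The $j$th derivatives of $\gamma_2$ and of $\delta-\gamma_1(\delta)$ are $O(h^{k-2j})$. On the cap, $\nabla^j\delta=O(h^{2-j})$. The chain rule gives $\nabla^j(F-F_0)=O(h^{k-j})$.

Tile the torus by $N$ cubes of side $Ch$, each containing one cap. Bend the caps whose bit is 1. This gives properties 1 and 2.

The center of a bent cap has $e$-coordinate $h^k$. That coordinate vanishes on an unbent cube, and the other cubes are at distance at least $ch$. This gives property 3 and completes the proof of Theorem 3. □

## 5 Discussion

Second-order contact with a PPQ is a pointwise condition, yet it lets distant samples inform each other. The position of $M$ at one point is determined by samples in tubes of codimension one or two, which are far easier to hit than a small ball. For flat manifolds of maximal rank, the condition is automatic up to $D=2d$. One further dimension lets small caps bend independently, and the general rate returns. Section 4.3 also shows that our assumptions on smoothness and density are not themselves the source of the gain.

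The rank hypothesis in $\mathcal F$ cannot be dropped when $d\ge4$. Apply Section 4.3 to a $(d-1)$-torus and multiply by an interval. This gives flat $d$-manifolds in $\mathbb R^{2d}$ with the lower bound $(\log n/n)^{k/(d-1)}$.

Several questions remain open. The proof needs four derivatives to absorb the quadratic terms in (2), so it does not cover $k=2,3$. The lower bounds concern the manifold itself, and they do not show that the distortion in Corollary 1 is optimal. The constants may grow rapidly with $d$. Finally, the correction in Lemma 4 is an explicit weighted average, but fitting a member of the class to a sketch is only an existence step. An efficient replacement for that step would turn these rates into an algorithm.

## References

[1] E. Aamari, C. Berenfeld, and C. Levrard. Optimal reach estimation and metric learning. *Annals of Statistics*, 51, 2023.

[2] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 47, 2019.

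[3] E. Arias-Castro and P. A. Chau. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.

[4] M. Brand. From subspaces to submanifolds. In *Proc. British Machine Vision Conference*, 2004. MERL TR2004-134.

[5] É. Cartan. Sur les variétés de courbure constante d'un espace euclidien ou non-euclidien. *Bull. Soc. Math. France*, 47, 1919, and 48, 1920.

[6] S. S. Chern. Laplace transforms of a class of higher dimensional varieties in a projective space of $n$ dimensions. *Proc. National Academy of Sciences*, 30, 1944.

[7] S. S. Chern and N. H. Kuiper. Some theorems on the isometric imbedding of compact Riemann manifolds in Euclidean space. *Annals of Mathematics*, 56, 1952.

[8] M. Costabel and A. McIntosh. On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains. *Mathematische Zeitschrift*, 265, 2010.

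[9] C. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Annals of Statistics*, 40, 2012.

[10] A. K. H. Kim and H. H. Zhou. Tight minimax rates for manifold estimation under Hausdorff loss. *Electronic Journal of Statistics*, 9, 2015.

[11] D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation*, 49, 2019.

[12] O. Linton and J. P. Nielsen. A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika*, 82, 1995.

[13] J. D. Moore. Isometric immersions of space forms in space forms. *Pacific Journal of Mathematics*, 40, 1972.

[14] U. Pinkall. Hopf tori in $S^3$. *Inventiones Mathematicae*, 81, 1985.

[15] C. J. Stone. The use of polynomial splines and their tensor products in multivariate function estimation. *Annals of Statistics*, 22, 1994.

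[16] K. Tenenblat. Bäcklund's theorem for submanifolds of space forms and a generalized wave equation. *Bol. Soc. Brasil. Mat.*, 16, 1985.
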